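# The limits of learning data weights in multi-view clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that cluster patients from several omics data types often learn a weight for each type, so that informative data count for more than noisy data. How much can be gained in this way without labels has been unclear. We answer this question for high-dimensional Gaussian mixtures with any fixed number of clusters and a possibly growing number $M$ of views. For each configuration of the views we define an explicit sequence $\Lambda_0\le\Lambda_1\le\cdots\le\Lambda_M$, running from the signal strength under equal weights to that under oracle weights. If $\Lambda_\ell>1$, a spectral method with matrix-valued weights finds cluster structure using $\exp\{O(\ell\log(eM/\ell))\}$ eigenvalue computations. If $\Lambda_\ell<1$, polynomials of degree $c\min(\ell,n)$ cannot reliably distinguish the data on $n$ subjects from noise. For two clusters, the worst-case ratio $\Lambda_M/\Lambda_\ell$ is $(1+\sqrt{M/\ell})/2$. Exact clustering at the optimal signal level $2\log n$ is possible in polynomial time for up to $(\log n)^{3-o(1)}$ views, and the exponent 3 is sharp in the low-degree sense.

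**Keywords:** Multi-omics data; Spectral clustering; Computational threshold; Low-degree polynomials

## 1 Introduction

Cancer subtypes are increasingly defined from several molecular profiles of the same patients. These profiles, or views, differ in quality, and different views may separate different subtypes. Following the kernel-learning approach of Wang et al. (2017), Park et al. (2021) proposed to learn view weights jointly with a spectral embedding. Their consistency theorem assumes that each cluster is already separated from the others, within a single view, by a squared distance of the order of the dimension. It therefore does not cover views that are individually too weak and of unknown relative value, which is where integration matters most. Empirically, integration does not always help (Rappoport and Shamir, 2018; Park et al., 2021).

The difficulty is circular: the weights are easy to estimate from the clusters, and the clusters are easy to estimate given the weights. Sharp thresholds are available for a fixed number of views with known signal strengths (Ma and Nandy, 2023; Baharav et al., 2025). The closest such result is by Yang et al. (2026), who give a sharp spectral method for spiked Wigner matrices with correlated rank-one signals. For many network layers with unknown signs, Lei et al. (2024) identify a gap between statistical and computational rates, up to logarithmic factors. A recent preprint on multiple networks (arXiv:2612.46457) also searches over lists of weight profiles. In sparse principal component analysis, Ding et al. (2024) show that subset search trades running time for signal strength, again up to logarithmic factors.

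In this article, we determine the threshold for clustering with unknown weights. It has a sharp constant, holds for every configuration of the views, and covers computing budgets from polynomial to nearly exponential. The method that attains it fits separate weights to $\ell$ views by exhaustive search and gives all other views one common weight. We prove that low-degree polynomials can do no better. For two clusters, we also show that the full weight vector can be learned as soon as the threshold is crossed, provided the total signal suffices for exact clustering.

## 2 Methods

### 2.1 Multi-view mixture model

Fix $K\ge2$ and positive cluster probabilities $\pi_1,\dots,\pi_K$, and put $r=K-1$. Encode the clusters by vectors $y(k)\in\mathbb R^r$ with $\sum_k\pi_ky(k)=0$ and $\sum_k\pi_ky(k)y(k)^T=I_r$. The labels of $n$ subjects are drawn independently from $\pi$, and their codes form the rows of $Y\in\mathbb R^{n\times r}$. We observe

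$$X^{(m)}=Y\Theta_m+Z_m\in\mathbb R^{n\times p_m},\qquad m=1,\dots,M,$$

where all noise entries are independent $N(0,1)$. The unknown $\Theta_m\in\mathbb R^{r\times p_m}$ are arbitrary, so each view may have any cluster centers with overall mean zero.

Limits are taken as $n\to\infty$, and $M$, $p_m$ and $\Theta_m$ may depend on $n$. We assume throughout that the views are high-dimensional:

$$\kappa_m=\sqrt{n/p_m},\qquad \kappa=\max_m\kappa_m\to0 .$$

The *similarity matrix* and the *signal matrix* of view $m$ are

$$G_m=\frac{X^{(m)}X^{(m)T}-p_mI_n}{\sqrt{np_m}},\qquad B_m=\kappa_m\Theta_m\Theta_m^T\succeq0 .$$

We call $B=(B_1,\dots,B_M)$ the *profile*.

An embedding $\hat L\in\mathbb R^{n\times r}$ with $\|\hat L\|_F=1$ achieves *weak recovery* if, for some $c>0$, $\|Y^T\hat L\|_F^2/n\ge c$ with probability tending to one. For an embedding unrelated to the labels, this quantity is of order $1/n$. We write $\|\cdot\|$ for the operator or Euclidean norm. Positive constants $c,C$ depend only on $\pi$ and on a fixed margin $\epsilon\in(0,1)$.

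### 2.2 Multi-view clustering with matrix weights

We give each view a symmetric $r\times r$ weight matrix $A_m$, and maximize

$$\sum_m\left\{\operatorname{tr}(A_mL^TG_mL)-\|LA_m\|_F^2\right\}\quad\text{subject to}\quad\|L\|_F=1 .$$

For fixed $A=(A_1,\dots,A_M)$, the maximum is the largest eigenvalue of

$$H(A)=\sum_mA_m\otimes G_m-\sum_mA_m^2\otimes I_n .$$

This matrix is a relative of the Bethe Hessian (Saade et al., 2014) and of the spectral construction of Yang et al. (2026).

For tuples of symmetric matrices, define

$$T(A,B)=\sum_mA_m\otimes B_m,\qquad \nu(A)=\|T(A,A)\|^{1/2},\qquad |A|^2=\sum_m\|A_m\|_F^2 .$$

For $J\subseteq\{1,\dots,M\}$, let $\mathcal V_J$ be the space of tuples that are constant outside $J$. Let $B^J\in\mathcal V_J$ be obtained from $B$ by replacing the matrices outside $J$ by their average. The central quantity of this article is

$$\Lambda_\ell=\max_{|J|=\ell}\nu(B^J)^2=\max_{|J|=\ell}\Big\|\sum_{m\in J}B_m\otimes B_m+\frac1{M-\ell}\Big(\sum_{m\notin J}B_m\Big)^{\otimes2}\Big\| . \tag{1}$$

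For $\ell\ge M$ we set $\Lambda_\ell=\|\sum_mB_m\otimes B_m\|$. The sequence $\Lambda_\ell$ is nondecreasing (Section A).

### 2.3 Algorithm

Choose a budget $\ell$ satisfying

$$1\le\ell\le M,\qquad \ell\log(eM/\ell)=o(n), \tag{2}$$

and let $\delta=\epsilon/20$. For each $J$ of size $\ell$, take a cubic lattice of spacing $\delta/\sqrt{\dim\mathcal V_J}$ in orthonormal coordinates on $\mathcal V_J$, and keep the points with $|A|\le2\sqrt r$. Let $\mathcal A$ be the union of these sets. Comparing volumes gives

$$\#\mathcal A\le\binom M\ell C^{\ell+1}\le\exp\{C\ell\log(eM/\ell)\}.$$

The algorithm finds the $\hat A\in\mathcal A$ that maximizes $\lambda_{\max}(H(A))$. It returns this eigenvalue $\hat\lambda$ and a corresponding unit eigenvector, arranged as an $n\times r$ matrix $\hat L$. It uses no knowledge of the profile.

**Theorem 1.** *Assume (2). If $\Lambda_\ell\ge1+\epsilon$, then with probability tending to one,*

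$$\hat\lambda\ge1+c\qquad\text{and}\qquad\|Y^T\hat L\|_F^2/n\ge c .$$

*If every $\Theta_m$ is zero, then $\hat\lambda\le1+o_P(1)$.*

All proofs are in the Supplementary Material below.

### 2.4 Optimality of the threshold

Suppose that the analyst is told the list of signal matrices, but not which view carries which. Let $\mathbb P$ be the law of the data when

$$\Theta_m=\kappa_m^{-1/2}B_{\sigma(m)}^{1/2}O_m^T .$$

Here $\sigma$ is a uniform permutation, and the $O_m$ are independent uniform $p_m\times r$ matrices with orthonormal columns. Every realization has the same sequence (1). Let $\mathbb Q$ be the law of pure noise, and define

$$\mathrm{Adv}_D=\sup\left\{\mathbb E_{\mathbb P}g\,/\,(\mathbb E_{\mathbb Q}g^2)^{1/2}:\ g\ne0\text{ a polynomial in the data},\ \deg g\le D\right\}.$$

If $\mathrm{Adv}_D$ is bounded, no polynomial of degree $D$ has means under $\mathbb P$ and $\mathbb Q$ that differ by a diverging number of null standard deviations.

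**Theorem 2.**

*(a) If $\Lambda_\ell\le1-\epsilon$, then $\mathrm{Adv}_D=O(1)$ for $D\le c\min(\ell,n)$.*

*(b) If $\Lambda_\ell\ge1+\epsilon$ and (2) holds, then $\mathrm{Adv}_D\to\infty$ for $D\ge C\{\ell\log(eM/\ell)+\log n\}$.*

*(c) If $\pi=(1/2,1/2)$ and $\Lambda_\ell\le1-\epsilon$ for some $\ell\ge Cn$, then every estimator with $\|\hat L\|_F=1$ satisfies $\|Y^T\hat L\|_F^2/n\to0$ in $\mathbb P$-probability.*

To connect part (a) with clustering, we prove it with an additional *validation view*. This view has index $0$, dimension $p_0=n^2$, and, under $\mathbb P$, signal matrix $B_0=(\sqrt\epsilon/2)I_r$. If $\hat L$ is computed from the other views, then

$$\operatorname{tr}(\hat L^TG_0\hat L)=\begin{cases}(\sqrt\epsilon/2)\,\|Y^T\hat L\|_F^2/n+o_P(1)&\text{under }\mathbb P,\\ o_P(1)&\text{under }\mathbb Q.\end{cases} \tag{3}$$

Any method achieving weak recovery would therefore solve this testing problem with vanishing error. Ding et al. (2025) use a similar hold-out reduction for networks.

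Theorem 2 is unconditional. Reading part (a) as a bound on all algorithms relies on the low-degree heuristic (Hopkins, 2018; Kunisky et al., 2022). This heuristic identifies degree $D$ with running time $e^D$, up to logarithmic factors in the exponent. In particular, it takes failure at degree $(\log n)^{1+a}$, for some $a>0$, as evidence against polynomial time.

### 2.5 Exact clustering

Let $\pi=(1/2,1/2)$. Then $Y\in\{\pm1\}^n$, the centers in view $m$ are $\pm\theta_m$, and $B_m$ is the number $b_m=\kappa_m\|\theta_m\|^2$. In particular,

$$\Lambda_M=\sum_mn\|\theta_m\|^4/p_m .$$

Divide the subjects into $\lceil10/\epsilon\rceil$ nearly equal folds. For each fold, carry out the following steps on the remaining subjects.

1. Run the algorithm of Section 2.3 with margin $\epsilon/2$, obtaining a unit vector $\hat u$.
2. Compute the unit vectors $w\propto(\hat u^TG_m\hat u)_{m\le M}$ and $u\propto\sum_mw_mG_m\hat u$. Orient $u$ to have positive inner product, on their common subjects, with the vector $u$ of the first fold.
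3. Set $v_m=w_mX^{(m)T}u/\sqrt{p_m}$. Label each held-out subject $i$ by the sign of $\sum_mv_m^Tx_i^{(m)}$, where $x_i^{(m)}$ is its row in view $m$.

**Theorem 3.** *Assume (2), $\kappa^2\log n\to0$ and $M=o(n\log n)$. If*

$$\Lambda_\ell\ge1+\epsilon\qquad\text{and}\qquad\Lambda_M\ge(2+\epsilon)\log n,$$

*then with probability tending to one all labels are recovered, up to a global sign.*

The constant 2 cannot be lowered even when $M=1$ and there are no weights to learn (Ndaoud, 2022; Chen and Yang, 2021). Thus, when the total signal is sufficient, crossing $\Lambda_\ell=1$ leads directly from low-degree undetectability to exact clustering.

## 3 Results

### 3.1 Comparison with scalar weights

For a deterministic unit vector $w$, the matrix $\sum_mw_mG_m$ behaves as a Wigner matrix with spike $\sum_mw_mB_m$ (Section B). The threshold for an outlying eigenvalue is $\|\sum_mw_mB_m\|=1$ (Benaych-Georges and Nadakuditi, 2011).

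Consider three equally likely subtypes and three views, where view $m$ only separates subtype $m$ from the other two. Then $B_m=b\,e_me_m^T$ for unit vectors $e_m$ at angles of $120^\circ$, and

$$\max_{\|w\|=1}\Big\|\sum_mw_mB_m\Big\|^2=b^2\max_{\|v\|=1}\sum_m(v^Te_m)^4=\tfrac98b^2,\qquad\Lambda_3=\tfrac32b^2 .$$

For $2/3<b^2<8/9$, no such choice of scalar weights produces an outlier, whereas matrix weights achieve weak recovery.

### 3.2 Comparison with equal weights

Equal weights have threshold $\Lambda_0=1$. Since the $B_m$ are positive semidefinite, (1) gives

$$\Lambda_\ell\le\frac M{M-\ell}\Lambda_0+\ell\max_m\|B_m\|^2\qquad(\ell<M). \tag{4}$$

Taking $\ell=\lceil n^{a/2}\rceil$ in Theorem 2(a) yields the following.

**Corollary 1.** *Suppose that $M\ge n^a$ and $\max_m\|B_m\|\le n^{-a}$ for a fixed $a\in(0,1)$. If $\Lambda_0\le1-\epsilon$, then $\mathrm{Adv}_D=O(1)$ for $D\le cn^{a/2}$, however large $\Lambda_M$ is.*

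With many weak views, plain averaging therefore already attains the low-degree threshold, including its constant.

### 3.3 The price of unknown weights

**Corollary 2.** *For $K=2$ and $1\le\ell\le M$, every profile satisfies*

$$\Lambda_M\le\tfrac12\big(1+\sqrt{M/\ell}\big)\Lambda_\ell .$$

*Equality holds if $\ell\le M/4$, exactly $\sqrt{M\ell}$ views have the same positive signal, and the others have none.*

**Corollary 3.** *Let $\pi=(1/2,1/2)$ and $\kappa^2\log n\to0$.*

*(a) If $M=o(n\log n)$, a single procedure clusters exactly, with probability tending to one, for every profile with $\Lambda_M\ge(2+\epsilon)\log n$. It runs in polynomial time if $M=O(\log^3n/\log\log n)$.*

*(b) If $M\ge(\log n)^{3+a}$ for a fixed $a>0$, there are profiles with $\Lambda_M/\log n\to\infty$ for which $\mathrm{Adv}_D=O(1)$ whenever $D\le c(\log n)^{1+a/2}$.*

## 4 Discussion

In this article, we have shown that the sequence $\Lambda_\ell$ describes what can be gained by learning view weights. For finding a first trace of the clusters, pooling combined with subset search attains the low-degree threshold. Alternating between weights and embeddings, as in Park et al. (2021), becomes powerful after that point: one such round suffices in Theorem 3.

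The results have limitations. The threshold in signal strength is sharp, but the degrees in Theorem 2(a) and (b) differ by logarithmic terms. The low-degree heuristic is not a theorem, and it has counterexamples in other settings (Buhai et al., 2025). We assume independent Gaussian noise of known variance and $p_m\gg n$, and our exact clustering result concerns two balanced clusters.

## Supplementary Material

### A Preliminaries

The first inequality below is due to Haagerup (1985).

**Lemma 1.** *For tuples of symmetric matrices, $\|T(A,B)\|\le\nu(A)\nu(B)$ and $|A|/\sqrt r\le\nu(A)\le|A|$. In particular, $\nu$ is a norm.*

*Proof.* The symmetric operator $T(A,B)$ acts on $r\times r$ matrices by $V\mapsto\sum_mA_mVB_m$. For a singular value decomposition $V=O\Sigma O'^T$,

$$\langle V,A_mVB_m\rangle=\big\langle \Sigma^{1/2}O^TA_mO\Sigma^{1/2},\ \Sigma^{1/2}O'^TB_mO'\Sigma^{1/2}\big\rangle .$$

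With $P=O\Sigma O^T$, the squared Frobenius norms of the first factors sum to $\sum_m\langle P,A_mPA_m\rangle\le\nu(A)^2\|V\|_F^2$. The second factors are bounded in the same way, and Cauchy–Schwarz gives the first claim.

Next, $|A|^2=\langle I_r,T(A,A)I_r\rangle\le r\nu(A)^2$ and $\nu(A)^2\le\sum_m\|A_m\|^2$. The triangle inequality follows by expanding $T(A+B,A+B)$. ∎

For $A\in\mathcal V_J$ we have $T(A,B)=T(A,B^J)$. Lemma 1 therefore gives

$$\nu(B^J)=\sup_{0\ne A\in\mathcal V_J}\|T(A,B)\|/\nu(A), \tag{5}$$

which also shows that $\Lambda_\ell$ is nondecreasing.

Put $U=Y/\sqrt n$, so that $U^TU\to I_r$ in probability. Then

$$G_m=UB_mU^T+U\Xi_m^T+\Xi_mU^T+N_m, \tag{6}$$

where $N_m=(Z_mZ_m^T-p_mI_n)/\sqrt{np_m}$, and $\Xi_m=Z_m\Theta_m^T/\sqrt{p_m}$ has independent $N(0,\kappa_mB_m/n)$ rows.

We use two standard bounds. First, with probability at least $1-2e^{-t^2/2}$, all singular values of $Z_m$ are within $\sqrt n+t$ of $\sqrt{p_m}$ (Davidson and Szarek, 2001). Second, for fixed $a\in\mathbb R^M$ and $t\ge1$,

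$$\Pr\Big\{\Big\|\sum_ma_mN_m\Big\|>C\|a\|(\sqrt t+\kappa t)\Big\}\le e^{-nt}. \tag{7}$$

To see (7), note that for a unit vector $v$, the variables $v^TN_mv$ are independent with laws $(\chi^2_{p_m}-p_m)/\sqrt{np_m}$. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere of size $9^n$.

### B Proof of Theorem 1

Define

$$R(A)=I-\sum_mA_m\otimes N_m+\sum_mA_m^2\otimes I_n .$$

We use the strong convergence theorem of Schultz (2005). Let $W_1,\dots,W_q$ be a fixed number of independent GOE matrices with off-diagonal variance $1/n$. For every fixed noncommutative polynomial, also with matrix coefficients of fixed size, its norm and normalized trace at $(W_j)$ converge almost surely to those at a free semicircular family $(s_j)$.

Such a family is given by $s_j=\alpha_j+\alpha_j^*$, where the $\alpha_j$ are the creation operators on the full Fock space. They satisfy $\alpha_i^*\alpha_j=\mathbf 1\{i=j\}I$ and $\alpha_j^*\Omega=0$, where $\Omega$ is the vacuum vector. The trace is $\langle\Omega,\cdot\,\Omega\rangle$.

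**Lemma 2.** *Let $A$ be deterministic, possibly depending on $n$, with $|A|\le2\sqrt r$.*

*(i) $\lambda_{\min}(R(A))\ge-o_P(1)$.*

*(ii) If $\nu(A)\le1-\delta$, then $R(A)\succeq cI$ with probability tending to one, and*

$$(I_r\otimes U)^TR(A)^{-1}(I_r\otimes U)\to I_{r^2}\quad\text{in probability}.$$

*Proof. Step 1: replacement by GOE matrices.* Both $N_m$ and a GOE matrix $W_m$ are orthogonally invariant. Couple them, independently over $m$, so that their ordered eigenvalues share one Haar eigenbasis $Q_m$. Then $N_m-W_m=Q_m\Delta_mQ_m^T$, where $\Delta_m$ is diagonal and independent of $Q_m$.

Because $p_m/n\to\infty$, both spectral distributions converge to the semicircle law (Bai and Yin, 1988). Both norms are at most $2+o_P(1)$ and have bounded fourth moments, by the singular value bound above and its GOE counterpart. The semicircle density is positive on $(-2,2)$, so both lists of ordered eigenvalues converge uniformly to its quantiles. Applying this to the worst $m$ for each $n$ gives

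$$\eta_n^2:=\max_m\mathbb E\|\Delta_m\|^2\to0 .$$

Fix a unit vector $v$. Given $\Delta_m$, concentration on the sphere shows that $v^T(N_m-W_m)v-\operatorname{tr}\Delta_m/n$ is centered and sub-Gaussian with parameter $C\|\Delta_m\|/\sqrt n$. The variables $\operatorname{tr}\Delta_m/n$ are themselves independent and centered, with variance at most $\eta_n^2$. A net argument, conditional on the $\Delta_m$, now gives

$$\mathbb E\Big\|\sum_ma_m(N_m-W_m)\Big\|\le C\eta_n\|a\| .$$

Applying this to each of the $r^2$ blocks, we may replace every $N_m$ by $W_m$ in $R(A)$, at a cost of $o_P(1)$ in norm.

*Step 2: reduction to a fixed tuple.* The law of $\sum_mA_m\otimes W_m$ is determined by the covariance of the symmetric Gaussian matrix $\sum_mg_mA_m$, where the $g_m$ are independent $N(0,1)$. So are $T(A,A)$ and $\sum_mA_m^2$. By diagonalizing this covariance, we may replace $A$ by a bounded tuple of $q=r(r+1)/2$ symmetric matrices. It suffices to argue along subsequences on which this tuple converges, so we may take it to be fixed.

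*Step 3: the limit.* As in Lehner (1999), we complete a square in Fock space. With $\mathcal C=\sum_jA_j\otimes\alpha_j$, the limit of $R(A)$ is

$$R_\infty=I-\mathcal C-\mathcal C^*+\mathcal C^*\mathcal C=(I-\mathcal C)^*(I-\mathcal C)\succeq0 .$$

Strong convergence proves (i).

For (ii), let $\Phi(V)=\sum_jA_jVA_j$. Then $(\mathcal C^t)^*\mathcal C^t=\Phi^t(I_r)\otimes I$, so $\|\mathcal C^t\|^2\le\sqrt r\,\nu(A)^{2t}$. Hence $I-\mathcal C$ is invertible, with inverse of norm at most $r^{1/4}/\delta$. It follows that $R_\infty\succeq\delta^2r^{-1/2}I$, which gives the first assertion.

Moreover, $R_\infty^{-1}=(I-\mathcal C)^{-1}(I-\mathcal C^*)^{-1}$ and $\mathcal C^*(x\otimes\Omega)=0$. Thus

$$\langle x\otimes\Omega,\ R_\infty^{-1}(x'\otimes\Omega)\rangle=x^Tx' .$$

Approximating $t\mapsto1/t$ by polynomials shows that the $(i,j)$ block $S_{ij}$ of $R(A)^{-1}$ satisfies $\operatorname{tr}S_{ij}/n\to\mathbf 1\{i=j\}$ in probability. This block has bounded norm with probability tending to one. It is independent of $U$, and its law is invariant under orthogonal conjugation. Concentration on the sphere and polarization give $U^TS_{ij}U=(\operatorname{tr}S_{ij}/n)U^TU+o_P(1)$, proving (ii). ∎

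**Uniformity over the grid.** Condition (2) implies $\log M=o(n)$ and $\log\#\mathcal A=o(n)$. The event that $\|Z_m\|\le3\sqrt{p_m}$ for all $m$ has probability at least $1-2Me^{-n/2}$. On this event, $\lambda_{\min}(R(A))$ is a $6|A|/\sqrt n$-Lipschitz function of the noise entries.

Extend this function to the whole space with the same Lipschitz constant. By Lemma 2(i), applied to the worst $A$ for each $n$, the median of the extension is at least $-o(1)$ uniformly over $\mathcal A$. Gaussian concentration gives, for each fixed $\gamma>0$ and all large $n$,

$$\max_{A\in\mathcal A}\Pr\{\lambda_{\min}(R(A))<-\gamma\}\le e^{-c_\gamma n}. \tag{8}$$

By a union bound, $R(A)\succeq-o_P(1)I$ uniformly on $\mathcal A$. When all $\Theta_m$ vanish, $H(A)=I-R(A)$, and the last assertion of the theorem follows.

Now suppose that $\Lambda:=\Lambda_\ell\ge1+\epsilon$. Since $\ell\ge1$, we have $\|B_m\|\le\sqrt\Lambda$ for every $m$. The rows of $\sum_ma_m\Xi_m$ are therefore independent Gaussian vectors with covariance at most $\|a\|^2\kappa\sqrt\Lambda\,I_r/n$. The squared norm of this matrix is at most $C\|a\|^2\kappa\sqrt\Lambda$ with probability at least $1-e^{-n}$. Applying this bound to each block and each $A\in\mathcal A$, we obtain from (6), uniformly on $\mathcal A$,

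$$H(A)=I-R(A)+(I_r\otimes U)\,T(A,B)\,(I_r\otimes U)^T+o_P(\sqrt\Lambda). \tag{9}$$

**One grid point gives a large eigenvalue.** Let $J$ attain the maximum in (1). By Lemma 1, the tuple $(1-2\delta)B^J/\sqrt\Lambda$ has Euclidean norm at most $\sqrt r$. Some $A\in\mathcal A\cap\mathcal V_J$ is therefore within distance $\delta$ of it. Lemma 1 and $T(B^J,B^J)\succeq0$ imply

$$\nu(A)\le1-\delta,\qquad\lambda_{\max}(T(A,B))\ge(1-3\delta)\sqrt\Lambda .$$

Let $x$ be a top unit eigenvector of $T(A,B)$, and let $\psi=R(A)^{-1}(I_r\otimes U)x$. By Lemma 2(ii), $\|\psi\|\le C$ with probability tending to one, and

$$(I_r\otimes U)^T\psi=x+o_P(1),\qquad\psi^TR(A)\psi=1+o_P(1).$$

Since $\Lambda^{-1/2}\le1-\epsilon/4=1-5\delta$, equation (9) gives

$$\psi^T(H(A)-I)\psi\ge(1-3\delta-o_P(1))\sqrt\Lambda-1\ge(2\delta-o_P(1))\sqrt\Lambda .$$

Hence $\hat\lambda\ge1+c\sqrt\Lambda$ with probability tending to one.

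**The selected eigenvector is informative.** By (5) and Lemma 1, $\|T(\hat A,B)\|\le2\sqrt{r\Lambda}$. Equations (8) and (9) then give

$$\hat\lambda\le1+2\sqrt{r\Lambda}\,\|U^T\hat L\|_F^2+o_P(\sqrt\Lambda).$$

Comparing the two bounds on $\hat\lambda$ completes the proof. ∎

### C Proof of Theorem 2

The key step bounds the overlap between a profile and a random rearrangement of itself.

**Lemma 3.** *Let $\tau$ be a uniform permutation and $\rho=\|\sum_mB_m\otimes B_{\tau(m)}\|$. If $\ell\ge1$ and $\Lambda_\ell\le1-\epsilon$, then*

$$\mathbb Ee^{s\rho}\le2e^{(1-\epsilon/2)s}\qquad\text{for }0\le s\le c\ell .$$

*Proof.* If $\ell\ge M$, Lemma 1 gives $\rho\le\Lambda_M$. Otherwise, let $J$ index the $\ell$ matrices of largest trace, and put $B^\perp=B-B^J$. Then

$$T(B,B\circ\tau)=T(B^J,B^J\circ\tau)+T(B^\perp,B\circ\tau)+T(B^J,B^\perp\circ\tau).$$

By Lemma 1, the first term has norm at most $\Lambda_\ell$ for every $\tau$. Each entry of the other two terms has the law of

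$$\zeta=\sum_mf_me_{\tau(m)},$$

where $(e_m)$ lists one fixed entry of the matrices $B_m^\perp$, and $(f_m)$ lists one fixed entry of the matrices $B_m$ or $B^J_m$.

We have $\sum_m(\operatorname{tr}B_m^J)^2=\operatorname{tr}T(B^J,B^J)\le r^2$. It follows that $\operatorname{tr}B_m\le r/\sqrt\ell$ outside $J$, and that $\sum_m\operatorname{tr}B_m=\sum_m\operatorname{tr}B_m^J\le r\sqrt M$. The entries of a positive semidefinite matrix are bounded in absolute value by its trace, so

$$\sum_{m\in J}f_m^2\le r^2,\qquad\max_{m\notin J}|f_m|\le\frac r{\sqrt\ell},\qquad\sum_{m\notin J}f_m^2\le r^2\sqrt{M/\ell}.$$

The sequence $e$ vanishes on $J$, and outside $J$ it is a centered version of such a sequence $f$. Therefore

$$\sum_me_m=0,\qquad\max_m|e_m|\le\frac{2r}{\sqrt\ell},\qquad\sum_me_m^2\le r^2\sqrt{M/\ell}.$$

Splitting $f$ into positive and negative parts, we may assume $f\ge0$. A uniformly permuted vector is negatively associated (Joag-Dev and Proschan, 1983). Hence, for all real $s$,

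$$\mathbb Ee^{s\zeta}\le\prod_m\mathbb Ee^{sf_m\xi},$$

where $\xi$ is a uniform draw from $e_1,\dots,e_M$.

By Hoeffding's lemma, the product over $m\in J$ is at most $\exp(2r^4s^2/\ell)$. For $m\notin J$ and $|s|\le\ell/(2r^2)$, we have $|sf_m\xi|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the product over $m\notin J$ is at most

$$\exp\Big(s^2\,\mathbb E\xi^2\sum_{m\notin J}f_m^2\Big)\le\exp(r^4s^2/\ell).$$

Finally, $\rho\le1-\epsilon+\sum_{j\le k}|\zeta_j|$ for $k=4r^4$ sums of this kind. By Hölder's inequality, for $0\le s\le\ell/(2kr^2)$,

$$\mathbb Ee^{s\rho}\le2\exp\{(1-\epsilon)s+3r^4k^2s^2/\ell\}.$$

Taking $c$ small enough proves the lemma. ∎

**Part (a).** We include the validation view, with $\sigma(0)=0$. Omitting it can only decrease $\mathrm{Adv}_D$.

For a random signal $S$ observed in independent standard Gaussian noise,

$$\mathrm{Adv}_D^2=\sum_{d\le D}\frac{\mathbb E\langle S,S'\rangle^d}{d!},\qquad\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb Ee^{\langle S,S'\rangle},$$

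where primes denote an independent copy (Kunisky et al., 2022). In our model, with $V=Y^TY'/\sqrt n$ and $F_m=B_{\sigma(m)}^{1/2}VB_{\sigma'(m)}^{1/2}$,

$$\langle S,S'\rangle=\sum_{m=0}^M\sqrt{p_m}\,\langle O_mF_m,O'_m\rangle .$$

Its odd moments vanish by symmetry.

Realize $O'_m$ as the polar factor of a standard Gaussian $p_m\times r$ matrix $\Gamma_m$. Then $\mathbb E(\Gamma_m\mid O_m')=\beta_mO'_m$, where $\beta_m\ge\sqrt{p_m}-\sqrt r$ is the expected average singular value. Condition on all variables other than the $\Gamma_m$ and $O'_m$. By Jensen's inequality, $\langle S,S'\rangle$ is dominated in convex order by a centered Gaussian variable with variance

$$\sum_m\frac{p_m}{\beta_m^2}\|F_m\|_F^2\le(1+o(1))\,\bar\rho\,\|V\|_F^2,\qquad\bar\rho=\rho+\epsilon/4 . \tag{10}$$

Here $\rho$ is as in Lemma 3 with $\tau=\sigma'\sigma^{-1}$, and it is independent of $V$. Consequently,

$$\mathrm{Adv}_D^2\le\sum_{d\le D/2}\frac{(1+o(1))^d}{2^dd!}\,\mathbb E\bar\rho^{\,d}\;\mathbb E\|V\|_F^{2d}. \tag{11}$$

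We bound both moments using $x^d\le(d/(es))^de^{sx}$, valid for $x\ge0$ and $s>0$. Lemma 3 with $s=d/(1-\epsilon/4)$ gives

$$\mathbb E\bar\rho^{\,d}\le2(1-\epsilon/4)^d\qquad(d\le c\ell).$$

Next fix $\gamma>0$. The matrix $\sqrt n\,V$ is a sum of $n$ independent, bounded, centered vectors in $\mathbb R^{r^2}$ with identity covariance. For any unit vector $h$, Taylor expansion gives $\mathbb Ee^{s\langle h,V\rangle}\le e^{(1+\gamma)s^2/2}$ when $|s|\le c_\gamma\sqrt n$. Taking $s^2=2d/(1+\gamma)$, we obtain for $d\le c_\gamma^2n/2$

$$\mathbb E\langle h,V\rangle^{2d}\le2(1+\gamma)^d(2d/e)^d\le2(1+\gamma)^d\,2^dd! .$$

There is a finite set of unit vectors, depending only on $r$ and $\gamma$, over which $\|V\|_F^2\le(1+\gamma)\max_h\langle h,V\rangle^2$. Hence

$$\mathbb E\|V\|_F^{2d}\le C_\gamma(1+\gamma)^{2d}\,2^dd! .$$

Choose $\gamma$ so that $(1+\gamma)^3(1-\epsilon/4)<1$. Then (11) is bounded by a convergent geometric series.

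**Part (b).** Under $\mathbb Q$, inequality (7) gives $\mathbb Q\{\|H(A)\|>C_0t\}\le r^2e^{-nt}$ for some constant $C_0$, all $t\ge1$ and all $A\in\mathcal A$. In particular, $\mathbb E_{\mathbb Q}\|H(A)\|^{8k}\le C^{8k}$ for $1\le k\le n$.

Let $c_0$ be the constant in Theorem 1. By this tail bound and (8), $\|H(A)+C_0I\|\le1+C_0+c_0/2$ outside an event of probability at most $e^{-cn}$. For $k=o(n)$, Cauchy–Schwarz on that event gives

$$\mathbb E_{\mathbb Q}\|H(A)+C_0I\|^{4k}\le2(1+C_0+c_0/2)^{4k}.$$

The polynomial $g=\sum_{A\in\mathcal A}\operatorname{tr}(H(A)+C_0I)^{2k}$ is nonnegative and has degree at most $4k$. By the last bound and Theorem 1,

$$(\mathbb E_{\mathbb Q}g^2)^{1/2}\le2rn\,\#\mathcal A\,(1+C_0+c_0/2)^{2k},\qquad\mathbb E_{\mathbb P}g\ge\tfrac12(1+C_0+c_0)^{2k}.$$

The ratio diverges for $k=\lceil C\log(n\,\#\mathcal A)\rceil$, which is $o(n)$.

**Equation (3) and part (c).** Given $\hat L$, the variable $\operatorname{tr}(\hat L^TN_0\hat L)$ is centered with variance at most $2/n$. Also $\|\Xi_0\|=o_P(1)$. Thus (3) follows from (6).

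In part (c), $V$ is a normalized sum of $n$ independent signs, so $V^2\le n$. Since $\ell\ge Cn$, Lemma 3 applies conditionally on $V$. Together with (10), it gives for large $n$

$$\mathbb Ee^{\langle S,S'\rangle}\le\mathbb Ee^{(1+o(1))\bar\rho V^2/2}\le2\,\mathbb Ee^{(1-\epsilon/5)V^2/2}\le2\sqrt{5/\epsilon}.$$

Therefore $\mathbb P$ is contiguous to $\mathbb Q$. The statistic in (3) tends to zero under $\mathbb Q$, and hence also under $\mathbb P$. This proves the claim. ∎

### D Proof of Theorem 3

Restricting to $n'$ subjects multiplies every $\Lambda_j$ by $n'/n$. On each training set, we therefore have $\Lambda_\ell\ge1+\epsilon/2$ and $\Lambda:=\|b\|^2\ge(2+\epsilon/2)\log n$ for large $n$. All matrices below refer to one training set. In particular, $U$ is its label vector scaled to unit length.

Let $t=C(1+M/n)$. The assumptions give $\sqrt t+\kappa t=o(\sqrt{\log n})$. Applying (7) over a $1/2$-net of size $5^M$ yields

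$$\sup_{\|a\|=1}\Big\|\sum_ma_mN_m\Big\|=o_P(\sqrt\Lambda).$$

The matrix $\Xi=[\Xi_1,\dots,\Xi_M]$ is a standard Gaussian matrix whose columns are scaled by factors at most $(\kappa\sqrt\Lambda/n')^{1/2}$. Hence $\|\Xi\|^2=O_P(\kappa t\sqrt\Lambda)=o_P(\Lambda)$. By (6),

$$\sup_{\|a\|=1}\Big\|\sum_ma_m(G_m-b_mUU^T)\Big\|=o_P(\sqrt\Lambda). \tag{12}$$

Theorem 1 gives $(U^T\hat u)^2\ge c$ with probability tending to one. By (12), the vector $(\hat u^TG_m\hat u)_m$ is within $o_P(\sqrt\Lambda)$ of $(U^T\hat u)^2b$, so $w=b/\|b\|+o_P(1)$. A second use of (12) gives $u=\pm U+o_P(1)$.

Any two training sets share a positive fraction of the subjects. The orientation rule therefore makes this sign the same for all folds, with probability tending to one. Suppose that it is positive. Then, with probability tending to one,

$$\sum_mv_m^T\theta_m=(w^Tb)(U^Tu)+u^T\Xi w=(1+o_P(1))\sqrt\Lambda,$$

$$\sum_m\|v_m\|^2=\sum_mw_m^2(1+\kappa_mu^TG_mu)\le1+2\kappa\sqrt\Lambda .$$

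A held-out subject is independent of the $v_m$. By the Gaussian tail bound, its conditional probability of misclassification is at most

$$\exp\Big\{-(1-o_P(1))\frac{\Lambda}{2(1+2\kappa\sqrt\Lambda)}\Big\}.$$

The fraction is increasing in $\Lambda$, and $\kappa\sqrt{\log n}\to0$. On a training event of probability tending to one, the bound is therefore at most $n^{-1-\epsilon/5}$. A union bound over subjects and folds completes the proof. ∎

### E Proofs of Corollaries 2 and 3

For Corollary 2, the case $\ell=M$ is trivial. Otherwise, let $J$ index the $\ell$ largest $b_m$, and put

$$h=\sum_{m\in J}b_m^2,\qquad g=\Big(\sum_{m\notin J}b_m\Big)^2\Big/(M-\ell).$$

Then $h+g\le\Lambda_\ell$, and $b_m\le\sqrt{h/\ell}$ outside $J$. Hence

$$\Lambda_M\le h+\sqrt{(M/\ell-1)\,hg}\le\tfrac12\big(1+\sqrt{M/\ell}\big)(h+g).$$

The last step uses the largest eigenvalue of the quadratic form in $(\sqrt h,\sqrt g)$.

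Now suppose that $k=\sqrt{M\ell}$ views have signal $b$ and the others have none. A set $J$ containing $j$ informative views has value $b^2\{j+(k-j)^2/(M-\ell)\}$ in (1). This is convex in $j$. When $\ell\le M/4$, comparing the endpoints shows that the maximum is at $j=\ell$, where it equals $2b^2\ell\sqrt M/(\sqrt M+\sqrt\ell)$. Since $\Lambda_M=kb^2$, equality holds.

For Corollary 3(a), take $\ell=\lceil M/\log^2n\rceil$. Then (2) holds, and Corollary 2 gives $\Lambda_\ell\ge2\Lambda_M/(1+\log n)\ge2$ for large $n$. Theorem 3 applies. Moreover, $\log\#\mathcal A\le C\ell\log\log n$, which is $O(\log n)$ when $M=O(\log^3n/\log\log n)$.

For part (b), take $\ell=\lceil(\log n)^{1+a/2}\rceil$. Give $\lfloor\sqrt{M\ell}\rfloor$ views the signal $1/(2\sqrt\ell)$, and the others none. By (4), $\Lambda_\ell\le1/2+o(1)$, while $\Lambda_M\sim\frac14\sqrt{M/\ell}\gg\log n$. Theorem 2(a) applies. ∎
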